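# Worst-case optimality, sharp $\mathcal L_2$ gain and exact transmission interval of the Try-Once-Discard protocol

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Try-Once-Discard (TOD) protocol gives a shared channel to the node with the largest error. It is usually analyzed through the contraction produced by one transmission. We replace this estimate by an exact description: once the errors are sorted by size, every TOD trajectory is a Round-Robin trajectory. Consider $N$ nodes with zero-order holds and transmission intervals at most $h$. For given transmission instants, TOD is worst-case optimal among deterministic causal protocols, simultaneously for all symmetric monotone criteria. Its $\mathcal L_2$ gain from velocities to errors is exactly $2Nh/\pi$, and no deterministic causal event-triggered rule attains this gain at a worst-case average rate below $1/h$. For the class of delay-free nonlinear systems with dissipation gain $\gamma$ and norm-bounded error growth with constant $L$, we determine the exact maximum allowable transmission interval. It lies between $\pi/(2N(\gamma+L))$ and $\pi/(2\sqrt{N^2-1}\,(\gamma+L))$, and exceeds the Carnevale–Teel–Nešić bound by a factor larger than $2.26$ that tends to $\pi$ as $N\to\infty$. For any longer interval, one smooth system in the class defeats every schedule. We also derive a sufficient synchronization condition for delayed multi-slave teleoperation that is linear in $N$.

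## I. Introduction

In single-master multi-slave (SMMS) teleoperation, many remote manipulators report to one operator over a common channel, so the scheduling protocol limits the size of the system. Li et al. [1] combined adaptive control and event triggering with the Try-Once-Discard (TOD) protocol. They chose TOD on the grounds that it allocates the channel better than Round-Robin (RR). Yet their criterion for event-triggered control can hold for $N$ slaves only if the transmission interval is $O(N^{-3/2})$ (see Remark 3). It is therefore natural to ask whether TOD is the best protocol, what it costs exactly, and whether event triggering lowers that cost.

TOD was introduced in [2]. Resetting the largest of $N$ errors contracts their Euclidean norm by the factor $\sqrt{(N-1)/N}$ [3]. From this fact Carnevale, Teel and Nešić [4] obtained the standard bound on the maximum allowable transmission interval (MATI). The extension to delays [5] and the refinements [6], [7] also describe the protocol by a one-step contraction. The Lyapunov–Krasovskii method of [8], on which the analysis in [1] is modeled, similarly bounds the largest error from below by the mean of the others.

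Sharper tools exist when every node is served regularly. A sample-and-hold element with interval $h$ has gain $2h/\pi$ by Wirtinger's inequality [9], [10], and this inequality has been applied to RR [11]. Regular service is also the basis of [12]. These arguments do not apply directly to TOD, which may ignore a node forever. The closest earlier result is [8, Lemma 4.1], where one functional serves both protocols when $N=2$. For $N>2$, that paper treats them separately, with more conservative results for TOD in its example.

Optimality questions have been answered in other models. Antunes and Hespanha [13] showed that, for a discrete-time linear loop with one transmitting node, event triggering cannot improve both the gain and the rate of periodic control. Greedy service has been studied in cup games [14], [15] and for the age of information [16]. Our Theorem 1 is a domination argument in that spirit.

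The contributions of this paper are the following.

- We show that TOD becomes RR after sorting, and that no deterministic causal protocol has a better worst case for any symmetric monotone criterion (Theorem 1).
- We prove Wirtinger's inequality for TOD with the sharp constant $2Nh/\pi$, together with a matching rate bound for event-triggered rules (Theorem 2).
- We determine the exact MATI for the class of [4], with its growth condition taken in norm form. The converse holds for all schedules (Theorem 3).
- We give a scalar sufficient condition for SMMS synchronization that allows $h$ of order $1/N$ and needs no bound on the delay rates (Theorem 4).

*Notations.* The Euclidean norm is $|\cdot|$, and $\|v\|_T^2=\int_0^T|v|^2dt$. For $v=\operatorname{col}\{v_1,\dots,v_N\}$, the vector $v^\uparrow\in\mathbb R^N$ lists the norms $|v_i|$ in nondecreasing order, with indices $0,\dots,N-1$. Vector inequalities are componentwise. Signals with jumps are right-continuous. Unless stated otherwise, $N\ge2$.

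## II. Preliminaries and problem formulation

### A. Dynamic models

The first model is the networked closed loop

$$\dot x=f(x,e),\qquad y=\operatorname{col}\{y_1,\dots,y_N\}=y(x),\tag{1}$$

where $f$ is continuous, $y(\cdot)$ is continuously differentiable, and $e$ is the network-induced error defined below.

**Assumption 1.** For given $\gamma>0$ and $L\ge0$, there are a positive definite, radially unbounded $C^1$ function $V$, a continuous $H\ge0$ and a class-$\mathcal K$ function $\varrho$ such that, for all $(x,e)$,

$$\nabla V(x)f(x,e)\le-\varrho(|(x,e)|)-H(x)^2+\gamma^2|e|^2,\tag{2}$$

$$|\nabla y(x)f(x,e)|\le L|e|+H(x).\tag{3}$$

This is the setting of [4] for TOD, with one difference: (3) bounds $|\dot e|$, whereas [4] only needs to bound $\frac{d}{dt}|e|$. The norm bound is the usual way of verifying that hypothesis [3], [5].

The second model is the SMMS teleoperator of [1],

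$$M_l(q_l)\ddot q_l+C_l(q_l,\dot q_l)\dot q_l+G_l(q_l)=f_l+\tau_l,\qquad l\in\{m,s1,\dots,sN\},\tag{4}$$

with external torques $f_l$ and control torques $\tau_l$. It has the standard properties of arms with revolute joints:

- **P1.** $M_l$ is bounded and uniformly positive definite.
- **P2.** $\dot M_l-2C_l$ is skew-symmetric, and $|C_l|\le c_l|\dot q_l|$.
- **P3.** $M_lu+C_lv-G_l=Y_l(q_l,\dot q_l,u,v)\theta_l$, where $\theta_l$ is an unknown constant vector. The regressor $Y_l$ is smooth, and is bounded whenever $\dot q_l,u,v$ are bounded.

### B. Description of data transmission

Node $i$ has a locally absolutely continuous output $y_i$ with locally square-integrable derivative. Its last transmitted value is $\hat y_i$, and $e_i=y_i-\hat y_i$. At each of the instants $0=s_0<s_1<\cdots\to\infty$, one node $i_k$ transmits, so that $e_{i_k}(s_k)=0$. The other values are held. Between transmissions, $\dot e=\dot y$.

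A *schedule* is any sequence $(i_k)$. A *protocol* is a deterministic rule that selects $i_k$ from $\hat y(0^-)$ and the restriction of $y$ to $[0,s_k]$. RR serves the nodes cyclically.

**Definition 1.** TOD selects any $i_k$ that maximizes $|e_i(s_k^-)|$. *Event-triggered TOD* does the same, but may skip the transmission if $\max_i|e_i(s_k^-)|\le\epsilon(s_k)$, where $\epsilon(t)=\epsilon_0\exp(-\nu t)$, $\epsilon_0\ge0$ and $\nu>0$.

TOD with weights $Q_i>0$ reduces to this case on replacing $y_i$ by $Q_i^{1/2}y_i$.

**Assumption 2.** $s_{k+1}-s_k\le h$ for all $k$.

### C. Problem formulation

We seek the best protocol in the worst case, its exact gain from $\dot y$ to $e$, and the largest $h$ for which Assumptions 1 and 2 imply stability. We use the classical Wirtinger inequality: if $\zeta$ is absolutely continuous, $\dot\zeta\in\mathcal L_2$ and $\zeta(0)=0$, then

$$\|\zeta\|_T\le\frac{2T}{\pi}\|\dot\zeta\|_T.\tag{5}$$

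## III. Main results

### A. Sorted errors and optimality

**Lemma 1.** Let $u_1,\dots,u_N\ge0$ be absolutely continuous between the instants $s_k$. Suppose that at each $s_k$ a largest one is set to zero and the others are unchanged. Then $z=u^\uparrow$ is absolutely continuous between these instants, $\dot z(t)$ is a permutation of $\dot u(t)$ for almost every $t$, and

$$z_0(s_k)=0,\qquad z_{j+1}(s_k)=z_j(s_k^-),\quad 0\le j\le N-2.\tag{6}$$

*Proof.* Sorting is a Lipschitz map, which gives absolute continuity. Let $u$ and $z$ be differentiable at $t$. There are finitely many permutations, so one of them sorts $u(t_n)$ along some sequence $t_n\downarrow t$. By continuity it also sorts $u(t)$. Taking difference quotients shows that it maps $\dot u(t)$ to $\dot z(t)$. Finally, deleting the last entry of a sorted list and inserting a zero gives (6). ∎

Equation (6) is the reset law of RR when the nodes are listed by age. Thus TOD serves the ranks cyclically, even if it never serves some node.

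**Theorem 1.** Fix the instants $s_k$ and the initial data, and let a signal $y$ produce the error $e$ under TOD. For every protocol there is a signal $y'$, with the same initial data, whose error $e'$ under that protocol satisfies

$$(e')^\uparrow(t)\ge e^\uparrow(t)\ \text{ for all }t,\qquad(\dot y')^\uparrow(t)\le\dot y^\uparrow(t)\ \text{ for almost all }t.$$

Consequently, TOD minimizes $\sup_yJ(e^\uparrow,\dot y^\uparrow)$ over all protocols, for every functional $J$ that is nondecreasing in its first argument and nonincreasing in its second.

*Proof.* Put $z=e^\uparrow$, and apply Lemma 1 with $u_i=|e_i|$, noting that $|\dot u_i|\le|\dot y_i|$. Suppose that $y'$ has been constructed on $[0,s_k]$ with $(e')^\uparrow(s_k^-)\ge z(s_k^-)$. This holds for $k=0$.

The protocol now selects a node. Whichever it selects, the vector $\bar z=(e')^\uparrow(s_k)$ satisfies

$$\bar z_{j+1}\ge(e')^\uparrow_j(s_k^-)\ge z_j(s_k^-)=z_{j+1}(s_k),$$

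so $\bar z\ge z(s_k)$. On $[s_k,s_{k+1})$, move the output of the node of rank $j$ along a ray from its held value, so that its error has norm $\max\{\bar z_j,z_j(t)\}$. These norms are sorted and dominate $z(t)$. The speed of this node is at most $|\dot z_j|$. Lemma 1 gives the velocity bound, and the induction continues. ∎

### B. The sharp gain

Let the receiver see $\hat y_i(t-d_i(t))$, where the delays $d_i(t)\in[0,d]$ are measurable. Put $\tilde e_i(t)=y_i(t)-\hat y_i(t-d_i(t))$. For $t<0$, signals are frozen at their values at $0^-$.

**Theorem 2.** For $N\ge1$, the following claims hold.

1. Under TOD and Assumption 2, for all $y$ and $T$,
$$\|e\|_T\le\frac{2Nh}{\pi}\|\dot y\|_T+\sqrt{Nh}\,|e(0)|.\tag{7}$$
2. Under event-triggered TOD and Assumption 2, there is a constant $c_0$, depending only on $N,h,d,\epsilon_0,\nu$ and $e(0^-)$, such that
$$\|\tilde e\|_T\le\Big(\frac{2Nh}{\pi}+d\Big)\|\dot y\|_T+c_0.\tag{8}$$
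3. Consider any deterministic causal rule that selects both the instants and the nodes, and makes finitely many transmissions $n(T)$ on each $[0,T]$. Suppose that, for some $g>0$ and $c_0\ge0$, it guarantees $\|e\|_T\le g\|\dot y\|_T+c_0$ for all $T$ and all $y$ with $e(0^-)=0$. Then some such signal forces
$$\liminf_{T\to\infty}\frac{n(T)}T\ge\frac{2N}{\pi g}.$$
In particular, for $s_k=kh$, no protocol has a gain below $2Nh/\pi$.

*Proof.* 1) Let $u$ and $z$ be as in Lemma 1. Follow $z_0$ on $[s_k,s_{k+1})$, then $z_1$ on $[s_{k+1},s_{k+2})$, and so on up to $z_{N-1}$. By (6), this gives an absolutely continuous *strand* that starts at zero and lasts at most $Nh$. There are also $N-1$ shorter strands that start at time $0$ from $z_1(0),\dots,z_{N-1}(0)$. At each time, each component of $z$ belongs to exactly one strand.

Truncate the strands at $T$, subtract their initial values, apply (5), and sum the squares. The triangle inequality then gives

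$$\|u\|_T\le\frac{2Nh}\pi\|\dot u\|_T+\sqrt{Nh}\,|u(0)|.\tag{9}$$

Taking $u_i=|e_i|$ proves (7).

2) Take $u_i=\max\{|e_i|-\epsilon,0\}$. A transmission resets a largest $u_i$, and at a skipped instant all the $u_i$ are already zero. Hence (9) applies. Moreover, $|e|\le|u|+\sqrt N\epsilon$ and $|\dot u|\le|\dot y|+\sqrt N|\dot\epsilon|$, with $\epsilon,\dot\epsilon\in\mathcal L_2$. This proves (8) for $d=0$.

In general, $\hat y_i(t-d_i(t))$ equals either $\hat y_i(t-d)$ or $y_i(s)$ for some $s\in(t-d,t]$. In both cases,

$$|\tilde e_i(t)|\le|e_i(t-d)|+\int_{t-d}^t|\dot y_i(s)|\,ds.$$

The integral operator has $\mathcal L_2$ norm at most $d$, and (8) follows.

3) Move each output along a fixed line so that $|e_i|=\sin(\min\{\tau/g,\pi/2\})$, where $\tau$ is the time since the last transmission of node $i$, or since time $0$ if there has been none. By causality, this defines a Lipschitz signal recursively from one transmission to the next. The instants cannot accumulate, since the limiting signal would then cause infinitely many transmissions in bounded time.

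On a holding interval of length $\tau$, the integral of $|e_i|^2-g^2|\dot y_i|^2$ equals $-\frac g2\sin(2\tau/g)$ if $\tau\le\pi g/2$, and $\tau-\pi g/2$ otherwise. In both cases it is at least $\tau-\pi g/2$. Up to time $T$ there are at most $n(T)+N$ holding intervals, of total length $NT$. Hence

$$NT-\frac{\pi g}2\big(n(T)+N\big)\le\|e\|_T^2-g^2\|\dot y\|_T^2\le2gc_0\|\dot y\|_T+c_0^2=O(\sqrt T).$$

Dividing by $T$ completes the proof. ∎

**Remark 1.** Claim 3 is a multi-node counterpart, for zero-order holds, of the limitation found in [13]. Event triggering can save transmissions on particular signals. In the worst case, TOD with equally spaced instants already attains the optimal trade-off between gain and rate.

### C. The exact transmission interval

We first define the threshold. For $\vartheta\in[\frac{\pi}{2N},\frac{\pi}{2N-1}]$, put $v(\varphi)=(\sin(j\vartheta+\varphi))_{j=0}^{N-1}$ and

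$$a^0=v(0),\quad a^1=v(\vartheta),\quad b^0=v(\pi-N\vartheta),\quad b^1=v(\pi-(N-1)\vartheta).$$

The vectors $b^0$ and $b^1$ are $a^1$ and $a^0$, respectively, with their entries reversed. Let

$$w_0=\ln\frac{|a^1|}{|a^0|}>0,\qquad\psi_0=\angle(a^0,b^0)\in(0,\tfrac\pi2),\qquad\chi=\angle(a^0,a^1).$$

For $|w|\le w_0$, define

$$K(w)=\gamma\cosh w+L,\qquad\psi(w)=\arcsin\Big(\frac{K(w)}{K(w_0)}\sin\psi_0\Big).$$

Choose $\vartheta$ so that

$$I(\vartheta):=\int_0^{w_0}\tan\psi(w)\,dw=\chi,\tag{10}$$

and set

$$h^*=\int_0^{w_0}\frac{dw}{K(w)\cos\psi(w)}.\tag{11}$$

Lemma 2 shows that (10) has a root. Theorem 3 implies that $h^*$ does not depend on which root is chosen. Both directions of that theorem come from one periodic motion of the sorted errors.

**Definition 2.** A *cycle* of duration $T_c$ is a pair of smooth functions $a:[0,T_c]\to\mathbb R^N$ and $\eta:[0,T_c]\to[0,\infty)$ such that

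$$a_0(0)=0,\qquad a_j(T_c)=a_{j+1}(0)\quad(0\le j\le N-2),$$

$$a_0<\dots<a_{N-1},\qquad\dot a_0\ge\dots\ge\dot a_{N-1}\ge0,$$

$$|\dot a|\le L|a|+\eta,\qquad\|\eta\|_{T_c}=\gamma\|a\|_{T_c}.$$

**Lemma 2.** Equation (10) has a root. For every root, the system

$$\dot a=\mu_-b,\qquad\dot b=-\mu_+a,\qquad\mu_\pm=\gamma+L\exp(\pm w),\quad w=\ln\frac{|b|}{|a|},\tag{12}$$

has a solution that goes from $(a^0,b^0)$ to $(a^1,b^1)$ in time $h^*$. Moreover, $b\ge0$, and $(a,\gamma|b|)$ is a cycle.

*Proof.* We have $v(\varphi)=v(0)\cos\varphi+v(\pi/2)\sin\varphi$. Identify the plane of these vectors isometrically with $\mathbb C$, so that $\arg v(\varphi)$ increases from $0$ to $\pi$ on $[0,\pi]$. Reversal of entries is an isometry, so $\angle(b^0,b^1)=\chi$. The arguments of $a^0,a^1,b^0,b^1$ are therefore $0,\chi,\psi_0,\psi_0+\chi$.

*Integration of (12).* For any $\vartheta$ in the interval, solve

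$$\dot w=-2K(w)\cos\psi(w),\qquad w(0)=w_0,$$

until $w=-w_0$. The time needed is the integral in (11). Define $a$ and $b$ by $\arg a(0)=0$ and

$$|a||b|=|a^0||a^1|\frac{K(w_0)}{K(w)},\qquad\frac ba=\exp(w+\mathrm i\psi),\qquad\frac d{dt}\arg a=(\gamma\exp(w)+L)\sin\psi.$$

Then $(a,b)(0)=(a^0,b^0)$. Differentiating the definition of $\psi$ gives $\dot\psi=-2\gamma\sinh w\sin\psi$. Logarithmic differentiation then yields

$$\frac{\dot a}a=(\gamma\exp(w)+L)\exp(\mathrm i\psi),\qquad\frac{\dot b}b=-(\gamma\exp(-w)+L)\exp(-\mathrm i\psi),$$

which is (12). At the final time, $|a|=|a^1|$, $|b|=|b^1|$ and $\psi=\psi_0$. Since $K$ and $\psi$ are even,

$$\arg a=\int_{-w_0}^{w_0}\frac{\gamma\exp(w)+L}{2K(w)}\tan\psi(w)\,dw=I(\vartheta).$$

Thus the solution ends at $(a^1,b^1)$ exactly when (10) holds.

*Existence of a root.* Let $\vartheta=\pi/(2N)$. If $L=0$, the solution of (12) is $a=v(\gamma t)$, $b=v(\gamma t+\pi/2)$. The ratio $|b|/|a|$ decreases strictly until it reaches $\exp(-w_0)$ at $t=\vartheta/\gamma$, where $a=a^1$. So $I=\chi$ in this case. The ratio $K(w)/K(w_0)$ is nondecreasing in $L$, and hence $I\ge\chi$ for all $L\ge0$.

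Now let $\vartheta=\pi/(2N-1)$. Then $a^1-a^0=2\sin(\vartheta/2)\,b^1$. Comparing the components orthogonal to $b^1$ gives $|a^0|\sin(\psi_0+\chi)=|a^1|\sin\psi_0$. Therefore

$$w_0=\int_{\psi_0}^{\psi_0+\chi}\cot s\,ds<\chi\cot\psi_0,\qquad I\le w_0\tan\psi_0<\chi.$$

By continuity a root exists, and every root is smaller than $\pi/(2N-1)$.

*Cycle properties.* At a root, $a^0$ and $a^1$ have nonnegative, strictly increasing entries, so $b^0$ and $b^1$ have nonnegative, decreasing entries. Both $\arg a$ and $\arg b$ increase through the angle $\chi<\pi$. Hence $a(t)$ is a nonzero nonnegative combination of $a^0,a^1$, and $b(t)$ is such a combination of $b^0,b^1$. This gives $b\ge0$ and the required orderings of $a$ and $\dot a=\mu_-b$.

The boundary conditions follow from the definitions of $a^0$ and $a^1$, and (12) gives $|\dot a|=L|a|+\gamma|b|$. Finally, $\frac d{dt}(a^Tb)=\gamma(|b|^2-|a|^2)$, while $a^Tb$ has the same value at both ends by reversal. Hence $\|b\|_{h^*}=\|a\|_{h^*}$. ∎

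The next lemma turns any cycle into a plant that no schedule can stabilize.

**Lemma 3.** Suppose that a cycle of duration $T_c$ exists, and let $h>T_c$. Then there is a smooth system (1) satisfying Assumption 1, with $x=(\xi,y)$ and $\xi,y_i\in\mathbb R^2$, that has the following property. For one initial condition and $s_k=kh$, every schedule gives $|x(t)|\ge1$ for all $t\ge0$.

*Proof.* *Speeds.* Choose a smooth $\sigma:[0,h]\to[0,T_c]$ that equals $0$ near $0$, equals $T_c$ near $h$, and satisfies $0\le\dot\sigma\le c<1$. Below, $a$, $\dot a$ and $\eta$ are evaluated at $\sigma(t\bmod h)$.

Fix $R>\max a_{N-1}$, and put $a_N\equiv R$. Let $\zeta$ be smooth and nonincreasing, with value $1$ on $(-\infty,\frac13]$ and value $0$ on $[\frac23,\infty)$. Define

$$F(t,u)=\dot\sigma\sum_{j=0}^{N-1}(\dot a_j-\dot a_{j+1})\,\zeta\Big(\frac{u-a_j}{a_{j+1}-a_j}\Big).$$

This function is smooth, nonnegative and $h$-periodic in $t$. As a function of $u$, it is nonincreasing, constant near $0$, and zero for $u\ge R$. Also, $F(t,a_j)=\dot\sigma\dot a_j$, so each $a_j(\sigma(t))$ solves $\dot u=F(t,u)$.

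Let $\dot u_i=F(t,u_i)$ with $u_i(0^-)=R$, and reset an arbitrary entry at each instant $kh$. Scalar flows preserve order. After a reset, the entry of rank $j+1$ is at least the previous entry of rank $j$. By induction, for every schedule,

$$0\le u_i\le R,\qquad u^\uparrow\ge a.\tag{13}$$

For any $u$ satisfying (13), monotonicity of $F$ gives

$$\Big(\sum_iF(t,u_i)^2\Big)^{1/2}\le\dot\sigma|\dot a|\le L|u|+\dot\sigma\eta.\tag{14}$$

*Directions.* For $p\in\mathbb R^2\setminus\{0\}$, let $D(p)$ be $p/|p|$ rotated by an angle that depends smoothly on $|p|$, equals $0$ for $|p|\le R+1$, and equals $\pi$ for $|p|\ge R+2$. Let $\mathcal A=\{p:1\le|p|\le2R+2\}$. Checking the three ranges of $|p|$ shows that

$$p\in\mathcal A,\quad0\le u\le R\quad\Longrightarrow\quad p+uD(p)\in\mathcal A.\tag{15}$$

*Clock.* Let $\dot E=\dot\sigma(\gamma^2|a|^2-\eta^2)$. The function $E$ is smooth, and it is $h$-periodic because $\|\eta\|_{T_c}=\gamma\|a\|_{T_c}$. Choose $E(0)$ so that $E\ge1$, and put

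$$\xi^*(t)=\sqrt{E(t)}\,\big(\cos(2\pi t/h),\ \sin(2\pi t/h)\big).$$

For $\xi\ne0$, let $t(\xi)$ be $h/(2\pi)$ times its polar angle, and define

$$f^0(x,e)=\Big(\dot\xi^*(t),\ \operatorname{col}_i\{F(t,|e_i|)D(y_i-e_i)\}\Big)\Big|_{t=t(\xi)}.$$

Let $\mathcal S$ be the compact set of all $(x,e)$ such that $y_i-e_i\in\mathcal A$ and $|e_i|\le R$ for all $i$, and such that $\xi=\xi^*(t)$ and $e^\uparrow\ge a(\sigma(t))$ for some $t\in[0,h]$. The field $f^0$ is smooth near $\mathcal S$.

Start from $\xi=\xi^*(0)$, $\hat y_i(0^-)\in\mathcal A$ and $e_i(0^-)=R\,D(\hat y_i(0^-))$. The solution of $\dot x=f^0$ is $\xi=\xi^*(t)$, $e_i=u_iD(\hat y_i)$. By (13) and (15), it remains in $\mathcal S$ for every schedule, and there $|x|\ge1$.

*Verification of Assumption 1.* For $0<\delta\le\gamma$, put

$$V=|\xi|^2+\delta|y|^2,\qquad H^2=H_0(\xi)^2+\delta^2|y|^2,\qquad\varrho(s)=\delta^2s^2,$$

where $H_0(\xi)=\min\{1,|\xi|\}\,(\dot\sigma\eta+\delta)|_{t=t(\xi)}$ and $H_0(0)=0$. By (14), $f^0$ satisfies (3) strictly on $\mathcal S$. Since $\dot\sigma^2\le\dot\sigma\le c$ and $|e|\ge|a|\ge|a(0)|>0$, we also have, uniformly on $\mathcal S$,

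$$\nabla Vf^0+H^2-\gamma^2|e|^2+\varrho\le-(1-c)\gamma^2|a(0)|^2+O(\delta).$$

Fix $\delta$ so small that the right side is negative. Then $f^0$ satisfies (2) and (3) on a neighborhood of $\mathcal S$.

The field $f^1=(-\mu\xi,-\delta y)$ satisfies (2) and (3) everywhere when $\mu$ is large, because $H_0(\xi)/|\xi|$ is bounded. Both inequalities are convex in $f$. Take $f=\phi f^0+(1-\phi)f^1$, where $\phi$ is a smooth cutoff with values in $[0,1]$, supported in that neighborhood and equal to $1$ on $\mathcal S$. This field satisfies Assumption 1 and has the solutions constructed above. ∎

We can now state the main theorem.

**Theorem 3.** Let $N\ge2$, $\gamma>0$ and $L\ge0$, and let $h^*$ be given by (10)–(11). The following claims hold.

1. If $h\le h^*$, then every system (1) satisfying Assumption 1 is globally asymptotically stable under TOD, uniformly over the initial time and over all instants satisfying Assumption 2. The same is true under RR.
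2. If $h>h^*$, then there are a smooth system (1) satisfying Assumption 1 and an initial condition for which, with $s_k=kh$, no schedule gives $x(t)\to0$.
3. The threshold satisfies
$$\frac{\pi}{2N(\gamma+L)}\le h^*\le\frac{\pi}{2\sqrt{N^2-1}\,(\gamma+L)},\tag{16}$$
with equality on the left when $L=0$.

*Proof.* 1) Under TOD, let $z=e^\uparrow$. Under RR, let $z_j=|e_{i_{k-j}}|$ on $[s_k,s_{k+1})$, with the schedule extended periodically to negative indices. In both cases (6) holds, $|z|=|e|$, and $|\dot z|\le L|z|+H$ almost everywhere.

With $a,b$ from Lemma 2, define

$$S(t)=\gamma\sum_{j=0}^{N-1}p_j(t-s_k)\,z_j(t)^2,\qquad p_j=\frac{b_j}{a_j}\ge0,\qquad t\in(s_k,s_{k+1}).$$

As $\tau\downarrow0$, we have $p_0(\tau)=O(1/\tau)$ because $\dot a_0(0)>0$, and $z_0(s_k+\tau)=O(\tau)$. So the term $j=0$ tends to zero, and $S$ extends right-continuously to $s_k$.

By (12), $\dot p_j=-\mu_+-\mu_-p_j^2$. Completing squares gives

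$$\dot S\le\gamma\big(-\mu_+|z|^2+|\dot z|^2/\mu_-\big).$$

The Cauchy–Schwarz inequality gives

$$(L|z|+H)^2\le\big(L\exp(-w)+\gamma\big)\big(L\exp(w)|z|^2+H^2/\gamma\big).$$

Hence $\dot S\le H^2-\gamma^2|e|^2$, and (2) yields $\dot V+\dot S\le-\varrho$ between transmissions.

Each $p_j$ is decreasing, and $s_{k+1}-s_k\le h^*$. Therefore

$$p_j(s_{k+1}-s_k)\ge p_j(h^*)=p_{j+1}(0),\qquad0\le j\le N-2.$$

By (6) and $p_{N-1}\ge0$, the function $S$ does not increase at transmissions.

Let $U=V+|e|^2$. The weights $p_j(0)=\sin((N-j)\vartheta)/\sin(j\vartheta)$, $1\le j\le N-1$, are positive and finite. Thus, at the instants $s_k$, the function $V+S$ lies between two fixed positive multiples of $U$. Also, $U$ does not increase at transmissions, and (2)–(3) give $\dot U\le(\gamma^2+2L+1)U$ between them. It follows that solutions are complete and that, for a constant $c_1$ and all $t\ge t_0$,

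$$U(t)\le c_1U(t_0),\qquad\int_{t_0+h}^\infty\varrho(|(x,e)|)\,ds\le c_1U(t_0).$$

The first bound gives uniform global stability. By the second, the state reaches any ball of radius $\delta>0$ within time $h+c_1U(t_0)/\varrho(\delta)$. Applying the first bound from that moment gives uniform attractivity.

2) Combine Lemmas 2 and 3.

3) The components of the cycle in Lemma 2 join into one strand of length $Nh^*$ that starts at zero. By (5),

$$\|a\|_{h^*}\le\frac{2Nh^*}\pi\|\dot a\|_{h^*}\le\frac{2Nh^*}\pi(L+\gamma)\|a\|_{h^*},$$

which is the lower bound. For $L=0$, the proof of Lemma 2 gives the root $\vartheta=\pi/(2N)$ and $h^*=\vartheta/\gamma$.

For the upper bound, take $\vartheta=\pi/(2N)$. Traverse $a=v(\varphi)$, $0\le\varphi\le\vartheta$, at the speed $|\dot a|=(\gamma+L)|a|$, and put $\eta=\gamma|a|$. This is a cycle of duration

$$T_c=\frac1{\gamma+L}\int_0^\vartheta\Lambda(\varphi)\,d\varphi,\qquad\Lambda(\varphi)=\frac{|v(\varphi+\pi/2)|}{|v(\varphi)|}.$$

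The function $\Lambda$ is decreasing, with $\Lambda(0)^2=(N+1)/(N-1)$ and $\Lambda(\vartheta-\varphi)=1/\Lambda(\varphi)$. Hence

$$\int_0^\vartheta\Lambda\,d\varphi=\int_0^\vartheta\frac{\Lambda+1/\Lambda}2\,d\varphi\le\frac{N\vartheta}{\sqrt{N^2-1}}.$$

Lemma 3 and Claim 1 imply $h^*\le T_c$, which proves (16). ∎

**Remark 2.** In our notation, the bound of [4] for TOD is

$$h_{[4]}=\int_0^{\frac12\ln\frac N{N-1}}\frac{dw}{K(w)}\le\frac{\ln(N/(N-1))}{2(\gamma+L)}.$$

Thus $h^*/h_{[4]}\ge\pi/(2\ln2)>2.26$ for all $N$, $\gamma$ and $L$, and the ratio tends to $\pi$ as $N\to\infty$. For the batch-reactor values $N=2$, $L=15.73$ and $\gamma=15.92$, the guarantee rises from $0.0108$ to at least $0.0248$. By Claim 2, no other protocol or method of proof can improve $h^*$ under Assumption 1 alone.

### D. Multi-slave teleoperation

We use the control structure of [1]. Let $o_i$ be formation offsets with $\sum_io_i=0$. Each manipulator has a virtual position $x_l$, and $\tilde q_l=q_l-x_l$. The virtual systems are

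$$\begin{aligned}\ddot x_m&=-\alpha_m\dot x_m+\kappa_m\tilde q_m-\beta_m\Big(x_m-\frac1N\sum_i\hat x_{si}(t-T_i(t))\Big),\\ \ddot x_{si}&=-\alpha_{si}\dot x_{si}+\kappa_{si}\tilde q_{si}-\beta_{si}\big(x_{si}-o_i-\hat x_m(t-T_m(t))\big),\end{aligned}\tag{17}$$

with positive gains. The slaves transmit $x_{si}$ by unweighted event-triggered TOD. The master transmits $x_m$ by the same rule on its own one-node channel.

Let $r_l=\dot q_l+\lambda_l\tilde q_l$ with $\lambda_l>0$, and evaluate $Y_l$ at $u=\lambda_l\dot{\tilde q}_l$, $v=\lambda_l\tilde q_l$. The torques and parameter estimates satisfy

$$|\tau_l+\kappa_lr_l+Y_l\hat\theta_l|\le\rho_l|r_l|+\epsilon_l\exp(-\nu_lt),\qquad\dot{\hat\theta}_l=\Gamma_lY_l^Tr_l,\tag{18}$$

where $0\le\rho_l<\kappa_l$, $\epsilon_l,\nu_l>0$, and $\Gamma_l$ is positive definite. This covers both the continuous and the event-triggered torque laws of [1].

**Theorem 4.** Let both channels satisfy Assumption 2. Let the delays be measurable, with $0\le T_m\le d_m$ and $0\le T_i\le d_s$, and let $f_l\in\mathcal L_2\cap\mathcal L_\infty$. Put $B_m=\alpha_m/\beta_m$ and $B_s=\min_i\alpha_{si}/\beta_{si}$. If

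$$\frac{2(N+1)h}\pi+d_m+d_s<2\sqrt{B_mB_s},\tag{19}$$

then every solution of (4), (17), (18) on $[0,\infty)$ has bounded parameter estimates and satisfies $\dot q_l\to0$ and $q_m-q_{si}+o_i\to0$.

*Proof.* By P3, $M_l\dot r_l+C_lr_l=f_l+\tau_l+Y_l\theta_l$. By P2 and (18), the derivative of

$$\tfrac12r_l^TM_lr_l+\tfrac12(\theta_l-\hat\theta_l)^T\Gamma_l^{-1}(\theta_l-\hat\theta_l)$$

is at most $-(\kappa_l-\rho_l)|r_l|^2+|r_l|\big(|f_l|+\epsilon_l\exp(-\nu_lt)\big)$. Young's inequality gives $r_l\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat\theta_l\in\mathcal L_\infty$.

Put $\Delta_i=x_m-x_{si}+o_i$, $\omega_m=N/\beta_m$, $\omega_{si}=1/\beta_{si}$, and

$$W=\frac12\sum_l\omega_l\big(|\dot x_l|^2+\kappa_l|\tilde q_l|^2\big)+\frac12\sum_i|\Delta_i|^2.$$

Let $\tilde e_i$ and $\tilde e_m$ be the delayed errors of the two channels. Using $\dot{\tilde q}_l=r_l-\lambda_l\tilde q_l-\dot x_l$, we obtain

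$$\dot W=\sum_l\omega_l\big(-\alpha_l|\dot x_l|^2-\kappa_l\lambda_l|\tilde q_l|^2+\kappa_l\tilde q_l^Tr_l\big)-\sum_i\big(\dot x_m^T\tilde e_i+\dot x_{si}^T\tilde e_m\big).$$

Let $X=\sqrt N\|\dot x_m\|_T$ and $Z=\|\operatorname{col}_i\{\dot x_{si}\}\|_T$, and let $g$ be the left side of (19). Integrate, apply (8) to each channel, and apply Young's inequality to $\tilde q_l^Tr_l$. This gives

$$W(T)+B_mX^2+B_sZ^2-gXZ+\frac12\sum_l\omega_l\kappa_l\lambda_l\|\tilde q_l\|_T^2\le c_2(1+X+Z),$$

with $c_2$ independent of $T$. The quadratic form in $(X,Z)$ is positive definite by (19). Hence $\dot x_l,\tilde q_l\in\mathcal L_2\cap\mathcal L_\infty$ and $\Delta_i\in\mathcal L_\infty$. By (8), also $\tilde e_i,\tilde e_m\in\mathcal L_2$.

Now $\dot{\tilde q}_l$ and $\dot r_l$ are bounded, and $\ddot x_l\in\mathcal L_\infty+\mathcal L_2$. So $\tilde q_l$, $r_l$ and $\dot x_l$ are uniformly continuous and square-integrable, and they tend to zero. In particular, $\dot q_l\to0$.

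Finally, $\ddot x_{si}-\beta_{si}\Delta_i\in\mathcal L_2$ by (17). Integration over $[t,t+1]$ gives $\int_t^{t+1}\Delta_i\,ds\to0$. Since $\dot\Delta_i\to0$, we get $\Delta_i\to0$, and hence $q_m-q_{si}+o_i\to0$. ∎

**Remark 3.** Condition (19) has the form of the damping-injection condition for one delayed master–slave pair [17], and the proof follows that energy argument. The shared channel enters as an additional delay $2Nh/\pi$.

For comparison, take identical slave gains in [1, Theorem 1], and restrict its matrix variables to one direction so that they become scalars. In the notation of [1], the inequalities imply

$$P_j>\frac{Q_j^2}{Q_j/(N-1)-U_j}\ge4(N-1)^2U_j,\quad Z_j<hU_j,\quad hP_j<\beta_mB_s,\quad\alpha_m>\sum_{j\ne i}\frac{\beta_m^2h^2}{4Z_j}.$$

They therefore require $h<\sqrt{B_mB_s}/(N-1)^{3/2}$, however small the delays are. Without delays, (19) allows $h<\pi\sqrt{B_mB_s}/(N+1)$. The number of slaves that can be certified grows like $h^{-1}$, compared with at most $h^{-2/3}$.

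## IV. Discussion

The results make the comparison between TOD and RR precise. For symmetric monotone criteria, the worst case of TOD is never worse. For the $\mathcal L_2$ gain and for the MATI of Theorem 3, the two protocols tie. For other criteria TOD is strictly better. For example, if $e(0^-)=0$ and $\sum_i|\dot y_i|\le1$, one error can approach $Nh$ under RR, whereas the cup-game bound [14] keeps all errors $O(h\log N)$ under TOD.

The loss in the one-step analysis also has a simple explanation. The factor $\sqrt{(N-1)/N}$ is attained only when all errors are equal just before a transmission. Restoring that configuration in every interval requires a large velocity. A bound on $\frac d{dt}|e|$ does not see this velocity, while (3) does. The extremal motion of Lemma 2 instead keeps the errors spread along an arc of a sine curve.

The results have three limitations. First, Theorem 3 is exact for a class of delay-free systems, and a particular plant may tolerate longer intervals. Second, Theorem 1 concerns criteria that treat the weighted nodes alike, so it does not select the weights for dissimilar nodes. Third, the delayed estimate (8) and condition (19) are sufficient, and we do not claim that they are sharp.

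## V. Conclusion

Sorting the errors turns TOD into RR. This identity yields the worst-case optimality of TOD for symmetric monotone criteria, its sharp gain $2Nh/\pi$, and the exact MATI under a dissipation inequality with norm-bounded error growth. It also gives an explicit sufficient condition for SMMS synchronization that is linear in the number of slaves. Exact thresholds for nodes with different gains, and for TOD with delays, are left for future work.

## References

[1] Y. Li, C. Li, K. Liu, J. Dong, and R. Johansson, "Event-triggered control and communication for single-master multi-slave teleoperation systems with Try-Once-Discard protocol," arXiv:2510.02072, 2025.

[2] G. C. Walsh, H. Ye, and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, vol. 10, 2002.

[3] D. Nešić and A. R. Teel, "Input-output stability properties of networked control systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

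[4] D. Carnevale, A. R. Teel, and D. Nešić, "A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] W. P. M. H. Heemels, A. R. Teel, N. van de Wouw, and D. Nešić, "Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[6] S. H. J. Heijmans, D. Nešić, R. Postoyan, and W. P. M. H. Heemels, "A generalized hybrid Lyapunov proof for networked control systems: Improving the maximum allowable transmission interval," in *Proc. IEEE Conf. Decision and Control*, 2018.

[7] M. Hertneck and F. Allgöwer, "A simple approach to increase the maximum allowable transmission interval," *IFAC-PapersOnLine*, 2021.

[8] K. Liu, E. Fridman, and L. Hetel, "Networked control systems in the presence of scheduling protocols and communication delays," *SIAM J. Control Optim.*, vol. 53, 2015; arXiv:1408.0147.

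[9] L. Mirkin, "Some remarks on the use of time-varying delay to model sample-and-hold circuits," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[10] K. Liu and E. Fridman, "Wirtinger's inequality and Lyapunov-based sampled-data stabilization," *Automatica*, vol. 48, 2012.

[11] V. Ugrinovskii and E. Fridman, "A Round-Robin protocol for distributed estimation with $H_\infty$ consensus," arXiv:1401.1545, 2014.

[12] M. Tabbara, D. Nešić, and A. R. Teel, "Stability of wireless and wireline networked control systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[13] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[14] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," in *Proc. ACM Symp. Theory of Computing*, 1987.

[15] W. Kuszmaul and S. Narayanan, "Optimal time-backlog tradeoffs for the variable-processor cup game," in *Proc. ICALP*, 2022.

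[16] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[17] E. Nuño, L. Basañez, and R. Ortega, "Passivity-based control for bilateral teleoperation: A tutorial," *Automatica*, vol. 47, 2011.
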